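# DIRE: DIthered REdistribution and the price of bucketization for *t*-closeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Bucketization schemes for $t$-closeness, such as SABRE, decide from the sensitive attribute (SA) alone how many tuples each equivalence class draws from each bucket. Only then do they consult the quasi-identifiers (QI) to pick the tuples. We ask what this order of decisions costs. Call such a scheme *$\tau$-lossless* if, with the best choice of tuples, its information loss exceeds that of the optimal $\tau$-close anonymization by at most a term that vanishes as the table grows, for a fixed SA distribution and QI domain. For every distribution of one numerical or hierarchical SA, we determine the least threshold $t$ that admits a $\tau$-lossless scheme, up to absolute constant factors. It is the cost of a facility location problem on the SA values, with opening cost $\tau$. For a numerical SA, $t=9\sqrt\tau$ always suffices. Conversely, for a uniform numerical SA with enough values and $\tau\le1/4$, every such scheme loses at least a fraction $1-60t/\sqrt\tau$ of the information on some table where the optimum loses none. Our schemes depart from SABRE in two ways: they deliberately perturb the proportional quotas, and they may place tuples of one SA value in different buckets.

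**Keywords** $t$-closeness · Earth Mover's Distance · Bucketization · Convex order

## 1 Introduction

A published table satisfies $t$-closeness [9] if the SA distribution in each of its equivalence classes (ECs) lies within distance $t$ of the overall SA distribution. The publisher also wants the tuples of an EC to have similar QI values, so that generalizing them loses little information.

The SABRE framework of Cao, Karras, Kalnis and Tan [3] separates these two concerns. It first groups the tuples into buckets by SA value and fixes a list of *quotas*, which say how many tuples each EC takes from each bucket. It certifies that every choice of tuples meeting the quotas is $t$-close. The tuples can then be chosen for information quality alone. However, the quotas are fixed before anything is known about how the SA varies with the QI.

In this paper, we ask: *how large must $t$ be for one list of quotas to be as good as the best $\tau$-close anonymization, whatever the QI values turn out to be?* To isolate the cost of the quotas, we grant the scheme the best choice of tuples, and we consider large tables over fixed domains.

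Let $P=(p_v)$ be the distribution of a numerical or hierarchical SA over a set $V$ of values with ground distance $d$. Define

$$\Phi(P,\tau)=\min_{\emptyset\ne C\subseteq V}\Big\{\tau|C|+\sum_{v\in V}p_v\,d(v,C)\Big\}.$$

We prove that the answer is $\Theta(\Phi(P,\tau))$, with absolute constants (Theorems 3 and 5). For a numerical SA, the worst case obeys a square-root law. Threshold $9\sqrt\tau$ suffices for every $P$ (Theorem 2). For a uniform $P$ on sufficiently many values, a threshold far below $\sqrt\tau$ can destroy almost all information, even with a single binary QI (Theorem 4).

The positive results come from DIRE, a *DI*thered *RE*distribution framework. SABRE keeps each EC nearly proportional to the bucket sizes. DIRE instead prepares a varied stock of unbalanced ECs, from which any $\tau$-close anonymization can be assembled almost exactly.

Section 2 reviews earlier work and Sect. 3 gives the definitions. Section 4 presents DIRE and its two instantiations, and Sect. 5 proves the lower bounds. Section 6 discusses the scope of the results, and Sect. 7 concludes.

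## 2 Related work

Li et al. [9] introduced $t$-closeness, and Liang and Yuan [10] showed that optimal $t$-close anonymization is NP-hard in general. The closest work to ours is SABRE [3]. The $t$-closeness-first algorithm of Soria-Comas et al. [11] follows the same order of decisions, drawing one tuple from each of several rank groups. Cao and Karras [2] use bucketization for another privacy model. These papers prove privacy bounds and assess information loss by experiment. To our knowledge, no bound relating the loss of such a scheme to the optimum was known.

Our notion of domination is Blackwell's comparison of experiments [1], with ECs as signals. Xu and Zhao [13] characterize the undominated signals within a given privacy constraint. A single signal dominates all the others when the permitted distributions form a simplex (see, e.g., [5]). An Earth Mover's Distance ball is in general not a simplex. We ask how much it must be enlarged before one list of quotas dominates the whole original ball.

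Lemma 1 is in the spirit of the comparison of disjoint and independent random variables by Johnson and Schechtman [7], and of van Handel's convex-order theorem for subgaussian vectors [6]. We prove it directly. In Sect. 4.4, the rings of doubling radius come from clustering coresets [4], and the Lipschitz assignment of values to centers follows the idea of gentle partitions of unity [8].

## 3 Background

A table has $n$ tuples and one SA. The set $V$ consists of the values that occur, so every $p_v$ is positive. Throughout, $0<\tau\le1$.

### 3.1 The Earth Mover's Distance

We consider the two ground distances of [3,9], scaled so that $V$ has diameter 1. For a *numerical* SA, $V\subset[0,1]$ and $d(u,v)=|u-v|$. For a *categorical* SA, $d(u,v)$ is proportional to the height of the lowest common ancestor of $u$ and $v$ in a hierarchy. It is then an ultrametric: $d(u,w)\le\max\{d(u,v),d(v,w)\}$.

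For a vector $\sigma$ on $V$ with zero sum, let $\|\sigma\|$ be the least cost of moving its positive part onto its negative part. This is a norm, and $Q$ is *$t$-close* if $\|Q-P\|\le t$. Write $\sigma f=\sum_v\sigma_vf(v)$. Summing along an optimal transport gives

$$|\sigma f|_1\le L\|\sigma\|\quad\text{for every $L$-Lipschitz } f:V\to\ell_1. \tag{1}$$

For a numerical SA, $\|Q-P\|=\int|F_Q-F_P|$, where $F$ denotes the cumulative distribution.

### 3.2 Information loss

We use the General Loss Metric, as in [3]. The loss $IL(G)\in[0,1]$ of an EC $G$ depends only on its generalized QI box, and it does not increase when tuples are removed. The loss of a partition is $\sum_G|G|\,IL(G)/n$. Let $OPT_\tau$ be the least loss of a partition into $\tau$-close ECs.

With one binary QI, the loss is the fraction of tuples lying in *mixed* ECs, which contain both QI values. The other ECs are *pure*.

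### 3.3 Oblivious schemes

**Definition 1** (*plan*) A plan consists of a partition of the tuples into buckets and a list of ECs, each specified by the number of tuples it takes from each bucket. These numbers add up to the bucket sizes. Dividing an EC's numbers by its size gives its *quota vector* $a=(a_B)$. A *filling* assigns the tuples to ECs according to the plan.

The vector $a$ is *$t$-certified* if $\sum_Ba_BQ_B$ is $t$-close for every choice of distributions $Q_B$ on the values held by the buckets $B$.

The $t$-certified vectors form a convex set. Changing $a$ by $\delta$ in $\ell_1$ norm raises its threshold by at most $\delta$.

**Definition 2** (*oblivious scheme*) An oblivious scheme with threshold $t$ is a possibly randomized algorithm that reads only the SA column and outputs a plan whose quota vectors are all $t$-certified. Its *loss* on a table is the expected loss of the best filling.

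The scheme is *$\tau$-lossless for $P$* if, for every fixed finite QI domain, its loss is at most $OPT_\tau+o(1)$ as $n\to\infty$, uniformly over tables with SA distribution $P$.

SABRE computes its buckets and quotas from the SA histogram. Its closeness bound [3, Theorems 2–4] holds for every choice of values within the buckets. Hence it is an oblivious scheme.

## 4 The DIRE framework

### 4.1 Observations and challenges

We begin by showing why proportional quotas are not enough.

*Example 1* Let $V=\{0,1\}$, $P=(\frac12,\frac12)$ and $\tau\le\frac12$. The QI is `sex`. Half of the tuples are women, with SA distribution $(\frac12+\tau,\frac12-\tau)$, and half are men, with the reverse distribution. Then $OPT_\tau=0$. With one bucket per value and proportional quotas, every EC is balanced, so at least $2\tau n$ tuples lie in mixed ECs.

Now give half of the ECs the quota vector $(\frac12+\tau,\frac12-\tau)$, and the other half its reverse. Every $\tau$-close distribution is a mixture of these two vectors. Up to rounding, *any* $\tau$-close partition can therefore be cut into the ECs of this one plan.

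With many values, a $\tau$-close EC can deviate in many directions, and it can omit some values altogether. The following definition captures what we need.

**Definition 3** (*design*) A design consists of a stochastic matrix $\Psi$ from values to buckets and a finitely valued random quota vector $A$ with $\mathbb EA=P\Psi$. Bucket $B$ is regarded as holding the values $v$ with $\Psi(v,B)>0$. The design is *$t$-certified* if every outcome of $A$ is.

It *dominates at $\tau$* if the following holds for every finite mixture $P=\sum_H\rho_HQ_H$ of $\tau$-close distributions: $A$ can be coupled with a label $H$ of law $\rho$ so that $\mathbb E[A\mid H]=Q_H\Psi$.

**Theorem 1** (Realization) *A $t_0$-certified design that dominates at $\tau$ yields a $\tau$-lossless oblivious scheme with threshold $t_0+\tau$. Its loss is at most $OPT_\tau+O(n^{-1/3})$, where the constant depends only on $P$, $\tau$, the design and the QI domain.*

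*Proof* Discard the buckets with $(P\Psi)_B=0$. Let $b$ buckets remain, and put $k=\lceil b/\tau\rceil$. Round $kA$ to an integer vector by adding a common uniform offset in $[0,1)$ to its partial sums and taking floors. This preserves the sum $k$ and the conditional expectation, and sends each entry to its floor or ceiling. Domination is thus preserved, and the threshold rises by at most $b/k\le\tau$.

The scheme sends each tuple to a bucket independently, according to $\Psi$. It draws $M=\lfloor(n-n^{2/3})/k\rfloor$ independent rounded vectors, one per EC. A last EC receives all remaining tuples.

The count of the last EC in bucket $B$ has mean $(n-kM)(P\Psi)_B$ and variance $O(n)$. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ these counts are all positive and their quota vector is within $\tau$ of $P\Psi$ in $\ell_1$. The vector $P\Psi=\mathbb EA$ is $t_0$-certified by convexity. If this event fails, the scheme outputs one bucket per value and a single EC. Its threshold is therefore always at most $t_0+\tau$.

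Take an optimal $\tau$-close partition. Merging classes with the same QI box preserves closeness and loss, so we may assume it has $O(1)$ classes $H$. Let $\rho_H=|H|/n$, and let $Q_H$ be the SA distribution of $H$. Use the coupling to label the $M$ ECs independently.

The ECs labeled $H$ demand on average $kM\rho_H(Q_H\Psi)_B$ tuples from $B$. The supply $|H\cap B|$ has the larger mean $n\rho_H(Q_H\Psi)_B$. Both have variance $O(n)$, so the expected total shortage is $O(\sqrt n)$. While a shortage remains, remove the label of an EC that contributes to it. Each removal reduces the total shortage by at least one.

Fill every EC that is still labeled from its class $H$, and fill the others arbitrarily. In expectation, all but $O(n^{2/3})$ tuples then lie in an EC contained in their optimal class, and their loss is no greater than in the optimum. □

### 4.2 DIRE-J: jittered buckets

Our first instantiation adds noise to a numerical SA value when choosing its bucket. The published values remain exact.

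**Theorem 2** (Square-root bound) *For every distribution of a numerical SA, there is a $\tau$-lossless oblivious scheme with threshold $9\sqrt\tau$.*

*Proof* Put $\lambda=\sqrt\tau$ and $w=2\lambda$. If $\lambda\ge1/9$, use one bucket and ECs of one tuple. Assume $\lambda<1/9$. Let $\Gamma_Q$ be the cumulative distribution of $v+wU$, where $v\sim Q$ and $U$ is uniform on $[0,1]$. Write $\Gamma=\Gamma_P$, a continuous function.

*Buckets.* Start from $x_0=0$. Let $x_{i+1}$ be the least $x\ge x_i+w$ with $\Gamma(x)\ge\Gamma(x_i)+2\lambda$. Continue as long as this point exists and satisfies $\Gamma(x_{i+1})\le1-\lambda$. If the final point has $\Gamma\le1-3\lambda$, add one more cut where $\Gamma=1-\lambda$. This extra cut is within $w$ of its predecessor, since otherwise the process would have continued.

The cuts $x_1,\dots,x_l$ divide $[0,1+w]$ into intervals, and a tuple's bucket is the interval containing $v+wU$. Three properties follow:

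- Each bucket has mass at least $2\lambda$, except the last, which has mass at least $\lambda$.
- Each bucket has length at most $w$ or mass at most $3\lambda$.
- The windows $(x_i-w,x_i)$ cover each point at most twice.

*Quotas.* Give the first $i$ buckets the total quota $\Gamma(x_i)+\lambda\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_l$ are independent uniform signs. By the first property, all quotas are nonnegative.

*Domination.* Given a mixture, put

$$X_{H,i}=\Gamma_{Q_H}(x_i)-\Gamma(x_i)=\frac1w\int_{x_i-w}^{x_i}(F_{Q_H}-F_P).$$

By the third property, $|X_H|_1\le2\tau/w=\lambda$. Hence

$$\Pr[\varepsilon\mid H]=2^{-l}\big(1+\langle\varepsilon,X_H\rangle/\lambda\big)$$

is a probability distribution. Its mixture over $H$ is uniform, because $\sum_H\rho_HX_H=0$. Moreover, $\mathbb E[\lambda\varepsilon\mid H]=X_H$, as required.

*Certificate.* A bucket $(x,x']$ holds only values in $[x-w,x']$. For $z\in[0,1)$, let $x^-$ be the last bucket endpoint that is at most $z$, and $x^+$ the first that exceeds $z+w$. Then $F_P(z)\in[\Gamma(x^-),\Gamma(x^+)]$. For any distribution $Q$ meeting the quotas, $F_Q(z)$ lies in the same interval widened by $\lambda$ on each side.

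The bucket $(x,x']$ contributes to $\Gamma(x^+)-\Gamma(x^-)$ only when $z\in[x-w,x')$. Integrating over $z$ and using the second property gives

$$\|Q-P\|\le\lambda+\sum_B\mathrm{mass}(B)\,(\mathrm{length}(B)+w)\le\lambda+2w+3\lambda(1+w)=8\lambda+6\lambda^2.$$

Theorem 1 gives the threshold $8\lambda+7\lambda^2\le9\lambda$. □

### 4.3 A comparison lemma

To adapt to $P$, we must handle buckets too rare to be perturbed in every EC. These receive a large quota in a few ECs. The next lemma shows that such sparse perturbations dominate.

We use the theorem of Blackwell and Strassen [1,12]: if $X$ and $Y$ are finitely valued random vectors and $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$, then they admit a coupling with $\mathbb E[Y\mid X]=X$.

Let a finite index set be divided into groups, and let $\delta_j$ denote the $j$th unit vector. Let $\pi$ be a positive vector whose sum $\pi(g)$ over each group $g$ is at most $1/2$. Independently in each group, select index $j$ with probability $\pi_j$, or select nothing with the remaining probability. Let $\xi$ be the indicator vector of the selection, let $\mu_\pi$ be its law, and put $Z=\xi-\pi$.

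**Lemma 1** *Let $X$ be finitely valued, with $\mathbb EX=0$, $|X|_1\le1$ and $X\ge-\pi$. Then $X$ and $Z$ admit a coupling with $\mathbb E[18Z\mid X]=X$.*

*Proof* Let $f$ be convex. Both vectors have mean zero, so after subtracting an affine function we may assume $f\ge0=f(0)$. Put $F(z)=f(18z)$ and $m=\mathbb EF(Z)$. We must show that $\mathbb Ef(X)\le m$.

Let $\mathcal K=\{x:0\le x\le\pi,\ |x|_1\le1\}$, and take $x\in\mathcal K$. In the density of $\mu_{\pi-x}$ with respect to $\mu_\pi$, a group with no selection contributes the factor $1+x(g)/(1-\pi(g))\le e^{2x(g)}$. Therefore

$$\frac{d\mu_{\pi-x}}{d\mu_\pi}(\xi)\le e^{2|x|_1}\prod_{j:\,\xi_j=1}\Big(1-\frac{x_j}{\pi_j}\Big). \tag{2}$$

Thus $h=e^{-2}\,d\mu_{\pi-x}/d\mu_\pi$ takes values in $[0,1]$, with $\mathbb E[hZ]=-e^{-2}x$ and $\mathbb E[(1-h)Z]=e^{-2}x$. Convexity gives $F(\mathbb E[hZ])\le\mathbb E[hF(Z)]\le m$, and likewise for $1-h$. Hence

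$$F(\pm e^{-2}x)\le m\qquad(x\in\mathcal K). \tag{3}$$

Write $X=X^+-X^-$, and put $\alpha=\mathbb EX^+=\mathbb EX^-$. Then $\alpha\le\pi$ and $|\alpha|_1\le1/2$. Let $\nu_j$ be the law that selects $j$ in its group and follows $\mu_{\pi-\alpha}$ in all other groups. Put $s_j=\alpha_j/\pi_j\in[0,1]$. As in (2), the density of $\sum_j\alpha_j\nu_j$ with respect to $\mu_\pi$ is at most

$$e\sum_{j:\,\xi_j=1}s_j\prod_{i\ne j:\,\xi_i=1}(1-s_i)\le e,$$

because the sum is the probability of exactly one success in independent trials.

Under $\nu_j$, the mean of $Z$ is $\delta_j-u_j$, where $u_j$ equals $\pi$ on the group of $j$ and $\alpha$ elsewhere. In particular, $u_j\in\mathcal K$. Jensen's inequality gives

$$\sum_j\alpha_jF(\delta_j-u_j)\le em. \tag{4}$$

Now $X=\sum_jX_j^+(\delta_j-u_j)+u-X^-$, where both $u=\sum_jX_j^+u_j$ and $X^-$ lie in $\mathcal K$. Since $1+2e^2\le18$, convexity and (3) yield

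$$f(X)=F(X/18)\le\frac1{18}\Big(\sum_jX_j^+F(\delta_j-u_j)+2e^2m\Big).$$

By (4), the expectation is at most $(e+2e^2)m/18\le m$. □

### 4.4 DIRE-F: buckets from facility location

Put $K=2500$, and let the set $C$ of *centers* minimize $K\tau|C|+\sum_vp_vd(v,C)$. This minimum is at most $K\Phi(P,\tau)$. Let $s_c$ be the distance from $c$ to the nearest other center, or $\infty$ if there is none.

We assign each value $v$ a distribution $\psi_v$ on $C$. For a categorical SA, $\psi_v$ is concentrated on the nearest center, with ties broken by a fixed order. For a numerical SA, $\psi_v$ is the distribution with mean $v$ on the two centers surrounding $v$. Beyond the extreme centers, it is concentrated on the nearest one. Put

$$P_c=\sum_vp_v\psi_v(c),\qquad D_c=\sum_vp_v\psi_v(c)\,d(v,c).$$

**Lemma 2** *The following hold.*

*(a) $\sum_cD_c\le2\sum_vp_vd(v,C)$, and $P_cs_c\ge K\tau/2$ for every $c$.*

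*(b) $\|\psi_u-\psi_v\|\le d(u,v)$.*

*(c) There are at most $2|C|$ zero-sum vectors $m_i$ on $C$, and linear functionals $y_i$, such that every zero-sum $\sigma$ on $C$ satisfies*

$$\sigma=\sum_iy_i(\sigma)m_i,\qquad\sum_i|y_i(\sigma)|\le8\|\sigma\|.$$

*Moreover, $\|m_i\|\le1$ and $\sum_i|m_i(c)|\le4/s_c$.*

*Proof* (a) A numerical value at distances $x$ and $y$ from its surrounding centers travels $2xy/(x+y)\le2\min\{x,y\}$ on average. Every other value goes to a nearest center.

For the second claim, suppose $|C|\ge2$. The values whose unique nearest center is $c$ have $\psi_v(c)\ge1/2$, so their mass is at most $2P_c$. Deleting $c$ saves $K\tau$ and adds at most $2P_cs_c$. Optimality gives the claim.

(b) For a numerical SA, $\psi_v$ increases stochastically with $v$, and its mean is 1-Lipschitz in $v$.

For a categorical SA, first suppose $d(u,v)<d(u,C)$. Then $u$ and $v$ have the same distance to every center, so $\psi_u=\psi_v$. Otherwise, both are within $d(u,v)$ of their centers, and the ultrametric inequality gives the claim.

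(c) For a numerical SA, take one index per pair of consecutive centers $c<c'$. Put $m_i=(\delta_{c'}-\delta_c)/(c'-c)$ and $y_i(\sigma)=(c'-c)\sum_{v\ge c'}\sigma_v$. The claims follow from the formula in Sect. 3.1.

For a categorical SA, round the distances on $C$ up to powers of two. The balls of this ultrametric form a tree in which every internal node has at least two children. Put $\nu_u=\delta_c$ at a leaf $u=\{c\}$, and let $\nu_u$ at an internal node be the average over its children. For each non-root node $u$, with parent $u'$ of rounded diameter $\ell_u$, put

$$m_u=(\nu_u-\nu_{u'})/\ell_u,\qquad y_u(\sigma)=\ell_u\sum_{c\in u}\sigma_c.$$

The identity follows by telescoping along root-to-leaf paths, and $\|m_u\|\le1$ is immediate. Diameters at least halve at each step down the tree. Hence $\sum_u|y_u(\delta_c-\delta_{c'})|\le8d(c,c')$, and (1) gives the bound on $\sum_u|y_u(\sigma)|$.

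Finally, for each ancestor $u'$ of $c$, the sum of $|\nu_u(c)-\nu_{u'}(c)|$ over its children $u$ is at most 2. The diameters of these ancestors are at least $s_c,2s_c,4s_c,\dots$. Thus $\sum_u|m_u(c)|\le4/s_c$. □

**Theorem 3** (Upper bound) *For every distribution $P$ of a numerical or categorical SA, there is a $\tau$-lossless oblivious scheme with threshold at most $5\cdot10^7\,\Phi(P,\tau)$.*

*Proof* Put $\theta_c=\tau+D_c$ and $r_{c,j}=2^jK\theta_c/P_c$ for $j\ge0$. By Lemma 2(a),

$$\sum_c\theta_c\le2K\Phi(P,\tau). \tag{5}$$

*Cores and rings.* Send a value $v$ to a center $c$ according to $\psi_v$. If $d(v,c)\le r_{c,0}$, place it in the *core* $(c,0)$. Otherwise, round $d(v,c)$ at random to one of the two adjacent radii $r_{c,j}$, preserving its expectation, and place $v$ in cell $(c,j)$. Cells with $j\ge1$ are *rings*.

Let $\Psi^0$ be the resulting matrix, put $p_{c,j}=(P\Psi^0)(c,j)$, and discard empty rings. Cell $(c,j)$ holds only values within $2r_{c,j}$ of $c$. Furthermore,

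$$\sum_{j\ge1}r_{c,j}p_{c,j}\le\theta_c,\qquad\text{hence}\qquad\sum_{j\ge1}p_{c,j}\le\frac{P_c}{2K}. \tag{6}$$

We claim that $g(v)=\big(r_{c,j}\Psi^0(v,(c,j))\big)_{c,\,j\ge1}$ is 4-Lipschitz into $\ell_1$.

For a numerical SA, extend $g$ to real $v$. It is continuous and piecewise smooth. The ring vector of one center, before weighting by $\psi_v(c)$, has norm at most $d(v,c)$ and derivative of norm at most $(r+2r)/(2r-r)=3$. Between consecutive centers $c<c'$, the weights have derivatives $\pm1/(c'-c)$. The derivative of $g$ thus has norm at most $3+(d(v,c)+d(v,c'))/(c'-c)=4$. Beyond the extreme centers, its norm is at most 3.

For a categorical SA, the two cases in Lemma 2(b) give either $g(u)=g(v)$ or $|g(u)|_1+|g(v)|_1\le2d(u,v)$. This proves the claim.

*Coordinates.* For a $\tau$-close $Q$, put $\sigma=(Q-P)\Psi^0$ and $\bar\sigma(c)=\sum_j\sigma(c,j)$. Lemma 2(b) gives $\|\bar\sigma\|\le\tau$. Define

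$$X_i=\frac{y_i(\bar\sigma)}{16\tau},\qquad X_{c,j}=\frac{r_{c,j}\,\sigma(c,j)}{8\theta_c}\quad(j\ge1).$$

By Lemma 2(c) and the Lipschitz bound on $g$, each of these two families has $\ell_1$ norm at most $1/2$.

Let each index $i$ form its own group, with $\pi_i=1/2$. Let the rings of each center form one group, with $\pi_{c,j}=r_{c,j}p_{c,j}/(8\theta_c)$. By (6), such a group has total weight at most $1/8$. Since $Q\Psi^0\ge0$, we have $X\ge-\pi$. Placing the vectors $m_i$ on the cores, we recover $\sigma$ linearly as

$$\sigma=L(X):=16\tau\sum_iX_im_i+\sum_{c,\,j\ge1}\frac{8\theta_cX_{c,j}}{r_{c,j}}\,(\delta_{c,j}-\delta_{c,0}).$$

For any mixture as in Definition 3, the vector $X$ of a random component $Q_H$ has mean zero. Put $A^0=P\Psi^0+L(18Z)$, whose law does not depend on the mixture. Lemma 1 provides a coupling with

$$\mathbb E[A^0\mid H]=Q_H\Psi^0. \tag{7}$$

*Nonnegativity.* The vector $A^0$ may have negative entries, which we now remove. Its ring entries are

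$$A^0(c,j)=-17p_{c,j}+144\,\theta_c\,\xi_{c,j}/r_{c,j},$$

with at most one $\xi_{c,j}=1$ per center. By (6), their sum for center $c$ has absolute value at most $72P_c/K$.

The total quota of center $c$ is $\bar A(c)=P_c+144\tau\sum_i\pm m_i(c)$. By Lemma 2, it differs from $P_c$ by at most $576\tau/s_c\le1152P_c/K$. Since $1152+72<K/2$, we obtain

$$P_c/2\le A^0(c,0)\le3P_c/2.$$

Now move each tuple of the core $(c,0)$ to ring $(c,j)$ with probability $34p_{c,j}/P_c$. By (6), these probabilities sum to less than 1. Let $S$ be the stochastic matrix of this step, and define the design by $\Psi=\Psi^0S$ and $A=A^0S$. Then $0\le A(c,0)\le3P_c/2$ and

$$0\le A(c,j)\le34p_{c,j}+144\,\theta_c\,\xi_{c,j}/r_{c,j}\qquad(j\ge1).$$

Bucket $(c,j)$ still holds only values within $2r_{c,j}$ of $c$. Multiplying (7) by $S$ shows that the design dominates at $\tau$.

*Certificate.* Take any distribution meeting the quotas $A$, and transform it into $P$ in three steps.

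1. Move the contents of each bucket to its center. For center $c$, this costs at most $\sum_j2r_{c,j}A(c,j)\le(3K+356)\theta_c$.
2. Transform $\bar A$ into $(P_c)_{c\in C}$. This costs at most $144\tau\cdot2|C|$.
3. Transform $(P_c)_{c\in C}$ into $P$. This costs at most $\sum_cD_c$.

The total is at most $(3K+644)\sum_c\theta_c$, which by (5) is below $4.1\cdot10^7\,\Phi(P,\tau)$. Theorem 1 adds $\tau\le\Phi(P,\tau)$. □

## 5 Limits of oblivious schemes

All tables in this section have one binary QI. The bounds allow arbitrary buckets, arbitrary quotas and randomization.

### 5.1 Total loss below the square root

**Theorem 4** (Total loss) *Let $P$ be uniform on $m$ equally spaced numerical values, and let $2/(m-1)\le\sqrt\tau\le1/2$. For every oblivious scheme with threshold $t$ and every multiple $n$ of $2m$, there is an $n$-tuple table with SA distribution $P$ and $OPT_\tau=0$ on which the scheme has loss at least $1-60t/\sqrt\tau$.*

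*Proof* Number the values $1,\dots,m$, and put $h=\lfloor(m-1)\sqrt\tau\rfloor\ge2$. Choose $N=\lfloor m/(2h)\rfloor\ge m/(4h)$ disjoint blocks of $2h$ consecutive values.

We build $N$ tables with the same SA column. In table $i$, tuples with values in the left half of block $i$ get QI value 0, and those in the right half get QI value 1. The tuples of every other value are split evenly. Each QI group is at distance $h^2/(m(m-1))\le\tau$ from $P$, so $OPT_\tau=0$. A pure EC must avoid one half of block $i$.

Fix a $t$-certified quota vector. Let $F^-$ and $F^+$ be the cumulative distributions obtained when every bucket supplies its smallest and its largest value, respectively. Both are $t$-close, so

$$\sum_{z=0}^{m}\Big(\big|F^-(z)-\tfrac zm\big|+\big|F^+(z)-\tfrac zm\big|\Big)\le2t(m-1). \tag{8}$$

Suppose an EC with these quotas can avoid the half-block $\{x+1,\dots,x+h\}$. Each bucket it uses then holds a value at most $x$ or a value above $x+h$. Hence $\phi:=F^-(x)\ge F^+(x+h)$.

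For $x\le z<x+h$, we have $F^-(z)\ge\phi\ge F^+(z)$, so the $z$th term of (8) is at least $|\phi-z/m|$. These $h$ terms sum to at least $\lfloor h^2/4\rfloor/m\ge h^2/(5m)$. At most $10tm(m-1)/h^2$ half-blocks can therefore be avoided.

Consequently, each EC of the plan can be pure in at most a fraction $40t(m-1)/h\le60t/\sqrt\tau$ of the $N$ tables. The distribution of the plan is the same for all of them. Averaging over the tables proves the theorem. □

### 5.2 A lower bound for every distribution

For a quota vector $a$ and a real function $f$ on $V$, put

$$\mathrm{low}(f)=\sum_Ba_B\min_Bf,\qquad\mathrm{gap}(f)=\max\{0,\,Pf-\mathrm{low}(f)\}.$$

Define $\mathrm{high}(f)$ in the same way with maxima. If $a$ is $t$-certified and $f$ is 1-Lipschitz, then $\mathrm{low}(f)$ and $\mathrm{high}(f)$ are within $t$ of $Pf$.

A *test* is a pair $(\sigma,f)$ in which $\sigma$ has zero sum, $|\sigma_v|\le p_v$ for all $v$, and $\|\sigma\|\le\tau$. Its *strength* is $-\sigma f$.

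**Lemma 3** *Let an oblivious scheme with threshold $t$ be $\tau$-lossless for $P$.*

*(a) We have $t\ge\tau/2$.*

*(b) Let $(\sigma_i,f_i)$ be finitely many tests. If every $t$-certified quota vector satisfies $\sum_i\mathrm{gap}(f_i)\le\kappa t$, then their strengths sum to at most $2\kappa t$.*

*Proof* Fix one SA column for each admissible $n$. Suppose $P=\rho Q+(1-\rho)Q'$, with $0<\rho<1$ and both components $\tau$-close. Move both components a fraction $\eta>0$ of the way toward $P$. For large $n$, assign QI values so that the two QI groups realize this mixture up to $O(1)$ tuples.

Both groups are $\tau$-close, so $OPT_\tau=0$. In the best filling, pure ECs therefore cover the first group except for $o(n)$ tuples in expectation.

(a) As $V$ has diameter 1, some $v$ has $\|\delta_v-P\|\ge1/2$. Take $Q=(1-\tau)P+\tau\delta_v$ and $\rho=\min_up_u\le1/2$. Then $Q'$ is a distribution, and both components are $\tau$-close. Every EC is $t$-close, and hence so is any union of ECs. Letting $n\to\infty$ and then $\eta\to0$ gives $t\ge\|Q-P\|\ge\tau/2$.

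(b) Take $\rho=1/2$ and $Q=P+\sigma_i$. An EC $G$ with SA distribution $Q_G$ satisfies $\mathrm{gap}_G(f_i)\ge Pf_i-Q_Gf_i$. Sum this over the pure ECs of the first group, and use $\mathrm{gap}\ge0$ for the other ECs. Letting $\eta\to0$ gives

$$\liminf_{n\to\infty}\ \mathbb E\sum_G\frac{|G|}n\,\mathrm{gap}_G(f_i)\ge-\frac{\sigma_if_i}2.$$

The left side depends only on the plan, whose distribution is the same for all tests. Sum over $i$. □

**Theorem 5** (Lower bound) *If an oblivious scheme with threshold $t$ is $\tau$-lossless for $P$, then $t\ge\Phi(P,\tau)/8$ for a numerical SA, and $t\ge\Phi(P,\tau)/40$ for a categorical SA.*

*Proof* *Numerical SA.* For an interval $I$, put $D(I)=\min_c\sum_{v\in I}p_v|v-c|$. The minimum is attained at a median value. Start at $x_0=0$, and let $x_i$ be the first value for which $I_i=[x_{i-1},x_i]$ has $D(I_i)\ge\tau$. Suppose this produces $N\ge0$ intervals.

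The sets $[x_{i-1},x_i)$ and $[x_N,1]$ cover $V$, and each has $D<\tau$. Opening a center at the median of each gives $\Phi\le2\tau(N+1)$.

Split the mass of $P$ on $I_i$ into its lower and upper halves, dividing the median's mass if necessary. Let $\sigma_i$ be $\tau/D(I_i)$ times the lower half minus the upper half. Let $f_i(v)$ be the point of $I_i$ nearest to $v$. Then $\|\sigma_i\|=\tau$, and $(\sigma_i,f_i)$ is a test of strength $\tau$.

The smallest value of a bucket minimizes all the $f_i$ at once, and every subfamily of the $f_i$ has a 1-Lipschitz sum. Hence $\sum_i\mathrm{gap}(f_i)\le t$. Lemma 3 gives $N\tau\le2t$ and $\tau\le2t$, so $\Phi\le8t$.

*Categorical SA.* The balls of $d$ form a tree. For a non-root node $u$, let $s_u$ be the diameter of its parent, and let $\bar u$ be the union of its siblings. Put

$$f_u=s_u\mathbf 1_u,\qquad\gamma_u=\min\{\tau,\ s_uP(u),\ s_uP(\bar u)\}.$$

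Moving mass $\gamma_u/s_u$ from $u$ to $\bar u$, in proportion to $P$ on each side, gives a test of strength $\gamma_u$ for $f_u$. We first show that every family $\mathcal U$ of disjoint non-root nodes satisfies

$$\sum_{u\in\mathcal U}\gamma_u\le10t. \tag{9}$$

Every subfamily of these $f_u$ has a 1-Lipschitz sum, since a value in $u$ is at least $s_u$ away from any value outside $u$. Fix a $t$-certified quota vector, and let $f$ be the sum of those $f_u$ with positive gap. Their gaps sum to at most $t+W$, where $W=\mathrm{low}(f)-\sum\mathrm{low}(f_u)$, the sum being over the terms of $f$.

A bucket $B$ contributes to $W$ only if $f$ is positive throughout $B$ and $B$ meets two of these nodes. It then contributes $a_B\min_Bf$. Form $f'$ by keeping each term of $f$ independently with probability $1/2$. With probability $1/2$, exactly one of the two nodes is kept, and then $f'$ varies over $B$ by at least $\min_Bf$. Thus

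$$W/2\le\mathbb E[\mathrm{high}(f')-\mathrm{low}(f')]\le2t.$$

The gaps therefore sum to at most $5t$, and Lemma 3(b) proves (9).

Call a node *big* if it is the root or $s_uP(u)\ge\tau$. Ancestors of big nodes are big. Let $\mathcal M$ be the family of minimal big nodes. Call a node *dust* if it is not big but its parent is. The dust nodes are disjoint, and every value is either a big leaf or a member of a dust node. Opening one center in each member of $\mathcal M$ gives

$$\Phi\le\tau|\mathcal M|+\sum_{u\text{ dust}}s_uP(u). \tag{10}$$

We claim that $\tau|\mathcal M|\le10t$. If $|\mathcal M|=1$, this follows from Lemma 3(a). Otherwise, enlarge each $w\in\mathcal M$ to the largest node $w^*$ containing no other member of $\mathcal M$. These nodes are disjoint. The siblings of $w^*$ contain another member $w'$, and $s_w,s_{w'}\le s_{w^*}$. Hence $\gamma_{w^*}=\tau$, and (9) proves the claim.

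Next, set aside the dust whose parent $w$ lies in $\mathcal M$ and has $\mathrm{diam}(w)P(w)<2\tau$. It contributes at most $2\tau|\mathcal M|$ to (10). Every other dust node $u$ either has a big sibling or has a parent $w$ with $\mathrm{diam}(w)P(w)\ge2\tau$. In both cases $s_uP(\bar u)\ge\tau$, so $\gamma_u=s_uP(u)$. By (9), these nodes contribute at most $10t$.

Altogether, $\Phi\le3\tau|\mathcal M|+10t\le40t$. □

## 6 Discussion

Theorems 3 and 5 reduce the question to evaluating $\Phi$. Table 1 gives two cases. For the first, $j\le m/2$ well-placed centers leave an average distance of $\Theta(1/j)$, while $m$ centers leave none. For the second, each value either opens a center at cost $\tau$ or pays its own frequency.

**Table 1** Least threshold of a $\tau$-lossless oblivious scheme

| SA distribution | Threshold |
|---|---|
| Uniform on $m$ equally spaced numerical values | $\Theta(\min\{m\tau,\sqrt\tau\})$ |
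| Any distribution on a hierarchy of height one | $\Theta\big(\tau+\sum_v\min\{p_v,\tau\}\big)$ |

Thus fixing the quotas first costs only a constant factor in the threshold when the SA has a bounded number of values. For a fine-grained uniform numerical SA, the factor is of order $1/\sqrt\tau$. Setting $\tau=t$ in Theorem 4, with $t\le1/4$ and $m\ge1+2/\sqrt t$, gives tables on which the optimal $t$-close anonymization loses nothing while SABRE loses at least $1-60\sqrt t$. No improvement to its greedy bucketization or its nearest-neighbor search can remove this gap.

The results have three main limits. First, the upper bounds concern the best filling and large tables over fixed domains. They give no guarantee for a heuristic filling. Second, DIRE divides the tuples of one value among several buckets, which the bucket partitions of [3] forbid. The lower bounds hold with or without this freedom. Third, the constants are not optimized, and the one in Theorem 3 is very large. The results describe small thresholds and do not conflict with the experiments in [3]. We have not evaluated DIRE experimentally.

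## 7 Conclusion and future work

We determined, up to absolute constants, the threshold that a scheme needs in order to fix its quotas before seeing the QI and still match the optimal $\tau$-close anonymization on large tables. For one numerical or hierarchical SA, this threshold is a facility location cost. It is attained by quotas that are deliberately varied around proportionality.

Two questions remain open. Does Theorem 3 hold when every value must lie in a single bucket? Does the same characterization hold for ground distances other than lines and hierarchies?
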